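# Playing by Ear: The Price of Removing Labels from Federated Learning under Dirichlet Label Skew

Claude

*Autonomous unpublished manuscript*

## Abstract

Some unsupervised federated methods improve as clients become more heterogeneous. We ask how far heterogeneity can stand in for labels. We work in the usual benchmark model: $M$ balanced classes have arbitrary class-conditional distributions shared by all clients, and each client draws its class proportions from a Dirichlet distribution with known per-class parameter $\alpha$. We propose *ByEar*, a protocol that runs any supervised statistical query learner of tolerance $\tau$ with no labels, up to a random renaming of the classes. It needs polynomially many samples per client and costs a polynomial overhead plus a one-time term $(M/\tau)^{O(1+M\alpha)}$. For $\alpha\le1$, this exponent is the effective number of classes *per client*. We prove that it is optimal up to a constant factor among black-box reductions, however much data each client holds, when $M\ge128$, $16/M\le\alpha\le1$ and $\tau\le M^{-28}$. For the square loss with a Gaussian-initialized linear head, the exponential term disappears. Two unlabeled samples per client then suffice to reproduce, in total variation and at polynomial cost, the backbone learned by supervised noisy gradient descent, for any architecture with bounded features and gradients.

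## 1. Introduction

Clients in cross-device *Federated Learning (FL)* rarely have labels. Lubana et al. (2022) addressed this with Orchestra, which clusters representations first on each client and then on the server. They observed that its accuracy generally rises as clients become more heterogeneous, although it stays below that of supervised training under a linear probe. Their analysis concerns a model that already minimizes the clustering loss and has well-separated clusters. This leaves two questions open. Can an efficient label-free protocol close the gap to supervised training? How does the answer depend on heterogeneity?

There is reason for hope. If class proportions vary across clients, two samples on one client are more likely to share a class than two random samples, so the federation carries a weak label signal. Existing ways to extract this signal need known class proportions, a seed classifier, or features that already distinguish all the classes. Such features are what training is supposed to produce. At the start, many classes may look identical under every feature the learner has tried.

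We show that none of these aids is needed. We convert a *given supervised algorithm* into a label-free protocol with almost the same output distribution. Whatever the supervised algorithm achieves, for whatever reason, carries over. Write $A=M\alpha$. Our contributions follow.

- **Removing Labels from Any Statistical Query Learner (Theorem 3.2):** Under balanced Dirichlet label skew with known $\alpha$, every such learner can be run without labels, up to renaming the classes. The cost is a polynomial overhead plus $(M/\tau)^{O(1+A)}$. This covers noisy gradient training with cross-entropy. When $A=O(1)$, the whole cost is polynomial in the number of classes.
- **A Matching Lower Bound (Theorem 3.3):** For $M\ge128$, $16\le A\le M$ and $\tau\le M^{-28}$, every black-box reduction costs $\tau^{-\Omega(A)}$, even with access to all raw client data. In this range the price of removing labels is $\tau^{-\Theta(A)}$, so greater heterogeneity provably lowers it.
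- **Two Samples per Client for the Square Loss (Theorem 3.4, Corollary 3.5):** For every $\alpha$, pairs of samples reveal the labels up to a random rotation, at polynomial cost. Square-loss training with a Gaussian head is unaffected by that rotation. Hence its noisy, bounded-gradient version has no linear probe gap.

## 2. Preliminaries

**Heterogeneity as Supervision:** Dennis et al. (2021) showed that having few clusters per client helps one-shot federated clustering, under separation conditions in a fixed feature space. Lu et al. (2022) train classifiers from unlabeled clients whose class proportions are known. Roberts et al. (2022) remove that knowledge and prove identifiability, given an anchor condition and the true posterior over domains. Their practical algorithm has no convergence guarantee. We assume only the *law* of the class proportions, and we bound both the number of clients and the computation.

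**Multiple Views and Grouped Samples:** Co-training turns conditionally independent views and a weak predictor into noisy labels (Blum & Mitchell, 1998). For binary halfspaces the weak predictor can be found at random (Balcan & Blum, 2010). The closest multiclass result is by Steinhardt and Liang (2016), who estimate risks and gradients from three views. They need a seed model, and their bound depends on the least singular value of a matrix of class-conditional risks. Spectral topic modeling has a similar rank condition (Anandkumar et al., 2012). Rabani et al. (2014) learn arbitrary discrete mixtures from single-class groups with no rank condition, at a cost exponential in $M$. Our class-mean matrices may have any rank, and their columns are chosen adaptively by the learner.

**Tools:** The statistical query (SQ) model is due to Kearns (1998). Its link to noisy gradient descent is standard (e.g., Abbe & Sandon, 2020). We use the Markov–Krein identity for Dirichlet means (Cifarelli & Regazzini, 1990) and the idea of matching nearby one-dimensional projections (Kalai et al., 2010; Rabani et al., 2014). We also use online selection by ridge leverage (Cohen et al., 2016). Balestriero and LeCun (2024) observed that the square loss with an optimized head depends on labels only through their pairwise inner products. Corollary 3.5(b) is a counterpart for the training dynamics. Our lower bound combines moment matching with a secret key hidden in labeled data, in the spirit of Decatur et al. (1999).

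**Notations:** There are $M\ge2$ classes with arbitrary distributions $P_1,\dots,P_M$ on $\mathcal X$. A labeled example $(x,y)$ has $y$ uniform on $[M]$ and $x\sim P_y$. Its marginal is $P$, and we write $P_i\varphi=\mathbb E_{P_i}\varphi$.

Following the benchmark of Hsu et al. (2019), a client draws $p\sim\mathrm{Dir}(\alpha,\dots,\alpha)$ and then $m$ independent unlabeled samples from $\sum_ip_iP_i$. Clients are independent and each is contacted once. The server knows $M$ and $\alpha$. With $A=M\alpha$ and $\theta=1/(1+A)$,

$$\mathbb E[p_ip_j]=\frac{1-\theta}{M^2}+\frac{\theta}{M}\mathbf 1[i=j].\tag{1}$$

For $\alpha\le1$, the effective number of classes per client, $1/\mathbb E\|p\|^2$, lies between $(1+A)/2$ and $1+A$.

A *feature* is a function $\varphi:\mathcal X\to[-1,1]$. Its *profile* is
$$v(\varphi)=M^{-1/2}(P_1\varphi,\dots,P_M\varphi),$$
so $\|v(\varphi)\|\le1$ and $\mathbb E[\varphi(x)e_y]=v(\varphi)/\sqrt M$. By (1), two samples $x,x'$ from one client satisfy

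$$\mathbb E[\varphi(x)\psi(x')]=\theta\,\langle v(\varphi),v(\psi)\rangle+(1-\theta)\,P\varphi\,P\psi.\tag{2}$$

An *SQ learner* of tolerance $\tau$ submits functions $\chi:\mathcal X\times[M]\to[-1,1]$ in adaptive batches. A run is *valid* if each answer is within $\tau$ of $\mathbb E\chi(x,y)$ and is produced without seeing the learner's coins. Computation is counted in real arithmetic operations and feature evaluations. Throughout, $\tau,\delta\in(0,1/2)$.

## 3. Simulation: Music Without a Score

We begin with an idealized source of labels. Let $\mathcal S$ be the group of $M\times M$ permutation matrices. Let $\mathcal O$ be the group of orthogonal matrices that fix the all-ones vector $\mathbf 1$.

**Definition 3.1** (Scrambled Oracle). Let $\mathcal G\in\{\mathcal S,\mathcal O\}$. A $\mathcal G$-scrambled oracle of tolerance $\tau$ draws one uniformly random $R\in\mathcal G$. It answers each feature $\varphi$ with a vector within Euclidean distance $\tau$ of $Rv(\varphi)$. Its answers may depend on $R$, the distributions $P_i$, the features asked so far and its own coins, but on nothing else.

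An $\mathcal S$-scrambled oracle is supervised learning with the classes renamed. This is the most that unlabeled data can provide, and our first result attains it.

**Theorem 3.2.** *Let $\alpha>0$. Consider an SQ learner that makes $q$ queries of tolerance $\tau$ in $r$ batches. There is a label-free protocol whose output is within total variation distance $\delta$ of the output of a valid run on $(x,\pi(y))$. Here $\pi$ is a uniformly random permutation, independent of the learner's coins. The protocol uses*

$$q\,(1+A)^2\,\mathrm{poly}(M/\tau)\log(2q/\delta)\;+\;\Big(\frac{M}{\tau\delta}\Big)^{O(1+A)}$$

*clients and $r+O(M\log(M/\tau))$ rounds. Each client needs $m=\mathrm{poly}(M(1+A)/(\tau\delta))$ samples and sends one number. The computation added to the learner's own is polynomial in $m$ and the number of clients.*

All constants are universal. Neither $m$ nor the second term depends on $q$ or on the dimension of the data. *Intuitively, the federation can answer every statistical question about the labels, and the difficulty is exponential only in the number of classes that a single client mixes together.*

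One might hope that larger clients or a better protocol would remove this exponential. For black-box reductions they cannot. We formalize this with a public random function $H$, which all algorithms may evaluate. Theorem 3.2 holds unchanged when the learner has access to $H$.

**Theorem 3.3.** *Let $M\ge128$, $16/M\le\alpha\le1$, $\tau\le M^{-28}$ and $m\ge1$. There is a distribution over tasks, defined relative to a random function $H$, with the following properties.*

1. *The label is a function of $x$. Under every renaming of the classes, an SQ learner finds it exactly, up to renaming. This learner makes $M$ queries of tolerance $\tau$ and runs in polynomial time.*
2. *Let $T\le\tau^{-A/100}/10$. Consider any label-free algorithm that reads the raw data of at most $T$ clients of size $m$. Suppose it evaluates $H$ at most $T$ times in training and at most $T$ times per prediction. Then, with probability at least $3/4$, its classifier has error above $1/4$ under every renaming.*

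*Together, Theorems 3.2 and 3.3 show that the black-box price of removing labels is $\tau^{-\Theta(M\alpha)}$ in this range, for constant $\delta$ and large enough clients.*

The hard learner in Theorem 3.3 sorts the class means of a feature, so it relies on the coordinate axes of label space. Learners that do not rely on them are much cheaper to simulate.

**Theorem 3.4.** *Let the class proportions have any law satisfying (1) with known $\theta>0$, and let each client hold two samples. Consider a learner that asks for $q$ features in $r$ batches. There is a label-free protocol under which the joint law of the learner's coins and answers is within total variation distance $\delta$ of their law under some $\mathcal O$-scrambled oracle of tolerance $\tau$. It uses*
$$q\,\theta^{-2}\,\mathrm{poly}(M/(\tau\delta))\log(2q)$$
*clients, $r+O(M\log(1/\tau))$ rounds and polynomial computation.*

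Equation (1) holds for every exchangeable law of $p$, so this result also covers clients that hold a fixed number of random classes.

We now apply both upper bounds to neural networks. By *noisy training* we mean $T$ steps on $d$ parameters, where each step uses the population gradient plus independent $\mathcal N(0,\sigma^2I)$ noise. This is the large-cohort form of federated SGD with Gaussian noise.

**Corollary 3.5.** *Let $B\ge1$ and $\sigma\le1$.*

*(a) Take any loss whose gradient coordinates are bounded by $B$, with any initialization and update rule. Under Dirichlet label skew, a label-free protocol reproduces the trajectory of noisy training on randomly renamed classes, within total variation distance $\delta$. Its cost is $(MBTd/(\sigma\delta))^{O(1+A)}$.*

*(b) Take the loss $\frac12\mathbb E\|Wf_\omega(x)-e_y\|^2$, where all coordinates of $f_\omega$ and of its first derivatives in $\omega$ are bounded by $B$. Let the head $W$ start with i.i.d. centered Gaussian entries. Update it by noisy gradient descent, projecting onto $\|W\|_F\le B$ initially and after each step. Initialize the backbone $\omega$ independently, and update it by any rule based on its own noisy gradients. In the setting of Theorem 3.4, a label-free protocol reproduces the supervised trajectory of $\omega$ within total variation distance $\delta$. It uses $\theta^{-2}\,\mathrm{poly}(M,B,T,d,1/\sigma,1/\delta)$ clients with two samples each.*

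*In case (b), the label-free and supervised backbones have the same distribution up to $\delta$. So do their accuracies under any linear probe.* No convexity, realizability or data augmentation is assumed.

## 4. Method: How to Play by Ear

ByEar answers the learner's features one at a time. The difficulty is that all answers must be consistent with one hidden $R$, although early features may fail to distinguish the classes that later ones separate.

For matrices with $M$ rows, let $d_{\mathcal G}(Y,V)=\min_{R\in\mathcal G}\|Y-RV\|_F$. This is a pseudometric. A *locator* of accuracy $\xi$ takes a list of features with profile matrix $V$ and, in one round, returns $Y$ with $d_{\mathcal G}(Y,V)\le\xi$. Set

$$\lambda=\frac{\tau^2}{16},\quad L=\Big\lceil2M\log_2\frac1\lambda\Big\rceil,\quad\eta=\frac{\lambda}{4(L+1)},\quad\rho=\frac{\tau}{4\sqrt{ML}},\quad\xi=\frac{\delta\rho}{4ML^2}.$$

**Pipeline:** The server draws a uniform $Q\in\mathcal G$. It keeps a list of *anchor* features $\varphi_1,\dots,\varphi_\ell$, initially empty. Anchor $a$ has profile $v_a$, an internal position $u_a\in\mathbb R^M$ and a published position $z_a\in\mathbb R^M$. On receiving a feature $\varphi$ with profile $v$, the server proceeds as follows.

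1. *Comparing with anchors.* Using (2), estimate the inner products among $v,v_1,\dots,v_\ell$ to within $\eta$. Substitute them into
$$J(\beta)=\Big\|v-\sum_a\beta_av_a\Big\|^2+\lambda\|\beta\|^2$$
to obtain a quadratic $\hat J$. If its minimizer $\beta$ has $\hat J(\beta)\le2\lambda$, answer $\sum_a\beta_az_a$.
2. *Adding an anchor.* Otherwise make $\varphi$ anchor $\ell+1$, and run the locator on all anchors to get columns $Y_1,\dots,Y_{\ell+1}$. Choose $U\in\mathcal G$ minimizing $\sum_{a\le\ell}\|UY_a-u_a\|^2$, and set $u_{\ell+1}=UY_{\ell+1}$. This is an assignment problem for $\mathcal S$ and a singular value decomposition for $\mathcal O$.
3. *Publishing.* Answer $z_{\ell+1}=Qu_{\ell+1}+g_{\ell+1}$, where $g_{\ell+1}$ is uniform on $[-\rho,\rho]^M$.

The server aborts if it would need more than $L$ anchors.

**Proposition 4.1.** *Suppose the locator has accuracy $\xi$ with failure probability at most $\delta/(4L)$. For any learner asking $q$ features in $r$ batches, the joint law of its coins and ByEar's answers is within $\delta$ of their law under some $\mathcal G$-scrambled oracle of tolerance $\tau$. ByEar uses $r+L$ rounds, at most $L$ locator calls on at most $L$ features each, and $O(qL^3\theta^{-2}\tau^{-4}\log(qL/\delta))$ further clients with two samples.*

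The noise in Step 3 is needed for the independence in Definition 3.1. The group element that best explains the answers depends on the learner's queries, so it could be correlated with the learner's coins. The noise hides this dependence.

**Local Computation:** It remains to build the locators. For $\mathcal O$, the inner products in (2) suffice. For $\mathcal S$, fix a feature $g$ with class means $b_i=P_ig$. A client can estimate its own mean $Z=\sum_ip_ib_i$. For $\operatorname{Im}\zeta>0$,

$$\frac{\mathbb E(\zeta-Z)^{-A-1}}{\mathbb E(\zeta-Z)^{-A}}=\frac1M\sum_{i=1}^M\frac1{\zeta-b_i}.\tag{3}$$

The right side locates the $b_i$ at a resolution set by $h=\operatorname{Im}\zeta$. The left side is a ratio of client averages whose terms have size at most $h^{-A-1}$. This is the source of the exponent in Theorem 3.2.

**Proposition 4.2.** *Under Dirichlet label skew, there is an $\mathcal S$-locator for $\ell$ features with accuracy $\xi<1$ and failure probability $\beta<1$. It uses $(M\ell/(\xi\beta))^{O(1+A)}$ clients, each with $\mathrm{poly}(M\ell(1+A)/(\xi\beta))$ samples.*

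**Proposition 4.3.** *Under (1), there is an $\mathcal O$-locator for $\ell$ features with accuracy $\xi<1$ and failure probability $\beta<1$. It uses $\theta^{-2}\,\mathrm{poly}(M\ell/\xi)\log(2/\beta)$ clients with two samples each.*

In both locators and in Step 1, the server uses only averages of bounded client reports.

## 5. Conclusion

Under Dirichlet label skew, heterogeneity can replace labels for every SQ learner. In the range of Theorem 3.3, the black-box price is exponential in the number of classes per client. For square-loss training it is polynomial. This also bears on evaluation: a Dirichlet benchmark is built from the labels, and with enough clients it discloses them. An unsupervised method that gains from such a partition may be using this signal.

The results have limits. They assume shared class-conditional distributions, balanced classes and a known level of skew. The polynomials are large and we report no experiments. Corollary 3.5 concerns noisy population gradients rather than multiple local steps. Theorem 3.3 constrains general reductions and does not say that natural image tasks are hard.

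---

# Appendix

## A. Deferred Proofs

We prove the three propositions first, then the upper bounds, and finally the lower bound. Auxiliary symbols are local to each subsection.

### A.1. Proposition 4.1

**Estimation.** By (2), three averages of accuracy $\theta\eta/3$ give one inner product to accuracy $\eta$. At most $q(L+1)$ inner products are needed. By Hoeffding's inequality, the stated number of clients makes all of them accurate with probability at least $1-\delta/4$.

The features of a batch are compared with the current anchors in one round. Each new anchor takes one more round, which runs the locator and compares the pending features with that anchor.

For the analysis, replace every inaccurate inner product or locator output by its exact value. This changes the run with probability at most $\delta/2$. From now on all estimates are accurate.

**The test in Step 1.** With at most $L$ anchors,

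$$|\hat J(\beta)-J(\beta)|\le\eta(1+\|\beta\|_1)^2\le\frac\lambda4(1+\|\beta\|^2).$$

In particular, $\hat J$ is strictly convex. If $\hat J(\beta)\le2\lambda$, then $\|v-\sum_a\beta_av_a\|^2+\frac34\lambda\|\beta\|^2\le\frac94\lambda$. Hence

$$\Big\|v-\sum_a\beta_av_a\Big\|\le\frac{3\tau}8,\qquad\|\beta\|\le\sqrt3.\tag{4}$$

Conversely, if $\min J\le\lambda$, its minimizer has norm at most $1$, so $\min\hat J\le3\lambda/2$. Every new anchor therefore satisfies

$$\lambda<\min J=\lambda\,v^\top\Big(\lambda I+\sum_av_av_a^\top\Big)^{-1}v.$$

Adding it at least doubles $\det(I+\lambda^{-1}\sum_av_av_a^\top)$. After $\ell$ anchors, the arithmetic–geometric mean inequality gives $2^\ell\le(1+\ell/(M\lambda))^M$.

Thus $t=\ell/M$ satisfies $(2^t-1)/t\le1/\lambda$. The left side is increasing in $t$, and it exceeds $1/\lambda$ at $t=2\log_2(1/\lambda)$ because $1/\lambda\ge16$. So $\ell<L$ and the server never aborts.

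**Alignment.** Write $u_{\le\ell}$ for the matrix of the first $\ell$ internal positions, and similarly for $v$ and $Y$. Let $D_\ell=d_{\mathcal G}(u_{\le\ell},v_{\le\ell})$. In Step 2, the last columns of $u_{\le\ell+1}$ and $UY$ coincide. By the choice of $U$,

$$D_{\ell+1}\le\|u_{\le\ell+1}-UY\|_F+\xi=d_{\mathcal G}(u_{\le\ell},Y_{\le\ell})+\xi\le D_\ell+2\xi.$$

Hence $D_\ell\le\varepsilon:=2L\xi=\delta\rho/(2ML)$ throughout.

**The comparison oracle.** Define an oracle that draws a uniform $R\in\mathcal G$ and selects anchors and coefficients as in Step 1. It publishes $z_a=Rv_a+g'_a$, with $g'_a$ uniform on $[-\rho',\rho']^M$ and $\rho'=\rho-\varepsilon$.

Its answer to an anchor has error at most $\rho\sqrt M\le\tau$. By (4), every other answer has error at most
$$\frac{3\tau}8+\sqrt3\,\rho\sqrt{ML}<\tau.$$
It is therefore a $\mathcal G$-scrambled oracle.

**Comparing the two laws.** Fix the learner's coins, the clients' data and the locator's coins. Pad each run to $L$ anchors with $u_a=v_a=0$. In both processes, the $a$-th anchor is the same function of $z_1,\dots,z_{a-1}$, and so are $v_a$ and $u_a$. The answers are also the same functions of $z=(z_1,\dots,z_L)$.

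With respect to Lebesgue measure, $z$ has the following densities under ByEar and under the oracle:

$$f(z)=(2\rho)^{-ML}\int_{\mathcal G}\prod_a\mathbf 1\big[\|z_a-Qu_a(z)\|_\infty\le\rho\big]\,dQ,$$

$$f^*(z)=(2\rho')^{-ML}\int_{\mathcal G}\prod_a\mathbf 1\big[\|z_a-Rv_a(z)\|_\infty\le\rho'\big]\,dR.$$

For each fixed $z$, the alignment bound supplies $O\in\mathcal G$ with $\|u_a(z)-Ov_a(z)\|\le\varepsilon$ for all $a$. Substitute $R=QO$ in the second integral, which preserves Haar measure. By the triangle inequality, its integrand is then at most that of the first. Therefore

$$f(z)\ge(1-\varepsilon/\rho)^{ML}f^*(z)\ge(1-\delta/2)f^*(z).$$

The two laws are within $\delta/2$ for every value of the fixed randomness. Adding the earlier $\delta/2$ proves the claim. ∎

### A.2. Proposition 4.2

We first treat a single feature.

**Lemma A.1.** *Let $g$ be a feature with sorted class means $b_{(1)}\le\dots\le b_{(M)}$, and let $\varepsilon,\beta\in(0,1)$. With probability at least $1-\beta$, one round estimates every $b_{(j)}$ to within $\varepsilon$. It uses $(M/\varepsilon)^{O(1+A)}\log(2/\beta)$ clients, each with $\mathrm{poly}(M(1+A)/\varepsilon)$ samples.*

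*Proof.* **The identity.** Write $p_i=G_i/G$, with independent $G_i\sim\mathrm{Gamma}(\alpha)$ and $G=\sum_iG_i$. Then $G\sim\mathrm{Gamma}(A)$ is independent of $p$. For real $\zeta>2$, evaluating $\mathbb E\exp(-\sum_iG_i(\zeta-1-b_i))$ in two ways gives

$$\Phi(\zeta):=\mathbb E(\zeta-Z)^{-A}=\prod_i(\zeta-b_i)^{-\alpha}.$$

With principal branches, both sides are analytic off $(-\infty,1]$, so the identity holds in the upper half-plane. Differentiating gives (3). That is, $\Psi=\Phi S$, where
$$\Psi(\zeta)=\mathbb E(\zeta-Z)^{-A-1},\qquad S(\zeta)=\frac1M\sum_i(\zeta-b_i)^{-1}.$$

Set $h=\varepsilon/(20M)$ and $\gamma=h/(100M\cdot4^{A+1})$. For $\zeta=t+\mathrm ih$ with $|t|\le2$, we have $|\Phi|\ge4^{-A}$ and $|S|\le1/h$. If $\hat\Phi$ and $\hat\Psi$ are within $\gamma$ of $\Phi$ and $\Psi$, then

$$\Big|\frac{\hat\Psi}{\hat\Phi}-S\Big|\le2\cdot4^A\gamma\Big(1+\frac1h\Big)\le\frac1{100M}.\tag{5}$$

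**Client reports.** Fix such a $\zeta$ and $s\in\{A,A+1\}$. Substituting an empirical mean for $Z$ would leave too much bias, so we correct it with a Taylor series.

The client splits its data into $k+1$ blocks of size $n$. Let $Z_0,\dots,Z_k$ be the block means of $g$. Let $c_j=\binom{s+j-1}{j}\ge0$, so that $\sum_jc_j2^{-j}=2^s$. Define

$$U=(\zeta-Z_0)^{-s}\sum_{j=0}^kc_j\prod_{l=1}^j\frac{Z_l-Z_0}{\zeta-Z_0}.$$

The client reports $\tilde U=U$ if $|Z_l-Z_0|\le h/4$ for all $l$, and $\tilde U=0$ otherwise. Then
$$|\tilde U|\le(2/h)^s,\qquad|U|\le B_0:=(2/h)^s(4/h)^k.$$

Given $p$ and $Z_0$, the mean of $U$ is the degree-$k$ Taylor polynomial of $Z\mapsto(\zeta-Z)^{-s}$ around $Z_0$. This polynomial is also bounded by $B_0$.

Let $E$ be the event that all $k+1$ block means are within $h/8$ of $Z$. Hoeffding's inequality gives $\Pr(E^c)\le2(k+1)e^{-nh^2/128}$. On $E$ we have $\tilde U=U$, and the Taylor remainder is at most
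$$h^{-s}\sum_{j>k}c_j8^{-j}\le(2/h)^s4^{-k}.$$
Consequently,

$$\big|\mathbb E\tilde U-\mathbb E(\zeta-Z)^{-s}\big|\le(2/h)^s4^{-k}+3B_0\Pr(E^c).$$

Since $\log(1/\gamma)=O((1+A)\log(1/h))$, this is at most $\gamma/2$ for some
$$k=O\big((1+A)\log(1/h)\big),\qquad n=O\big((1+A)h^{-2}\log^2(1/h)\big).$$

Take a uniform grid on $[-2,2]$ with mesh $\Delta\le h^2/(100M)$ and $O(M/h^2)$ points. Average the real and imaginary parts of the reports, using separate clients for each. By Hoeffding's inequality, $h^{-O(1+A)}\log(2/\beta)$ clients give (5) at all grid points with probability at least $1-\beta$.

**Reading off the means.** Consider the smoothed distribution function

$$F(t)=\frac1M\sum_i\Big(\frac12+\frac1\pi\arctan\frac{t-b_i}h\Big).$$

It satisfies $F'(t)=-\operatorname{Im}S(t+\mathrm ih)/\pi$, $|F''|\le1/(\pi h^2)$ and $F(-2)\le h/\pi$. A Riemann sum of the estimates (5) therefore gives $\hat F$ on the grid, with error at most

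$$\frac h\pi+\frac{4\Delta}{\pi h^2}+\frac4{100\pi M}<\frac1{8M}.$$

Let $N(t)=\#\{i:b_i\le t\}$. The tails of the arctangent give

$$\frac{N(t-\varepsilon/2)}M-\frac{2h}{\pi\varepsilon}\le F(t)\le\frac{N(t+\varepsilon/2)}M+\frac{2h}{\pi\varepsilon},$$

and $2h/(\pi\varepsilon)<1/(8M)$. So the first grid point with $\hat F\ge(j-\frac12)/M$ lies in $[b_{(j)}-\varepsilon/2,\ b_{(j)}+\varepsilon/2+\Delta]$. This point is our estimate of $b_{(j)}$. ∎

*Proof of Proposition 4.2.* Let $a_i=(P_i\varphi_1,\dots,P_i\varphi_\ell)$. Set
$$\nu=\frac{\xi}{3\sqrt\ell},\qquad\kappa=\frac{\beta\nu}{4M^2\ell}.$$
Draw $w$ uniformly from $[-\frac1{2\ell},\frac1{2\ell}]^\ell$ and put $b_i=\langle w,a_i\rangle$.

If $\|a_i-a_j\|_\infty>\nu$, then $\Pr(|b_i-b_j|\le2\kappa)\le4\kappa\ell/\nu$. By a union bound, with probability at least $1-\beta/2$,

$$|b_i-b_j|\le2\kappa\ \Longrightarrow\ \|a_i-a_j\|_\infty\le\nu\qquad\text{for all }i,j.\tag{6}$$

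Apply Lemma A.1 to the features $g_0=\sum_lw_l\varphi_l$ and $g_l=g_0+\kappa\varphi_l$, for $l=1,\dots,\ell$. Use accuracy $\kappa\nu$ and total failure probability $\beta/2$.

Number the classes so that $b_1\le\dots\le b_M$. Fix $l$, and let $b'_i=b_i+\kappa a_{il}$ be the class means of $g_l$. For $i\le j$ there are two cases:

- If $b_i<b_j-2\kappa$, then $b'_i<b'_j$.
- Otherwise (6) gives $b'_i\le b'_j+\kappa\nu$.

Hence $b'_{(j)}\le b'_j+\kappa\nu$. The symmetric argument for $i\ge j$ gives $b'_{(j)}\ge b'_j-\kappa\nu$.

Subtract the estimate of $b_{(j)}$ from that of $b'_{(j)}$ and divide by $\kappa$. The result is within $3\nu$ of $a_{jl}$, and the numbering of the classes is the same for all $l$. Dividing the estimated matrix by $\sqrt M$ gives Frobenius error at most $3\nu\sqrt\ell=\xi$. ∎

### A.3. Proposition 4.3

The component of $v(\varphi)$ along $\mathbf 1/\sqrt M$ is $P\varphi$. Let $V\in\mathbb R^{(M-1)\times\ell}$ hold the components of the profiles in an orthonormal basis of $\mathbf 1^\perp$. By (2), the Gram matrix $K=V^\top V$ has entries
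$$K_{ab}=\frac{\mathbb E[\varphi_a(x)\varphi_b(x')]-P\varphi_aP\varphi_b}{\theta}.$$

Estimate these entries symmetrically, and also the means $P\varphi_a$, to within $\eta'=\xi^2/(4\sqrt M\ell)$. This takes the stated number of clients.

Let $K'=Y^\top Y$, with $Y\in\mathbb R^{(M-1)\times\ell}$, be the positive semidefinite matrix of rank at most $M-1$ nearest to the estimate in Frobenius norm. Then $\|K'-K\|_F\le2\ell\eta'$, and $K'-K$ has rank at most $2M$. Writing $\|\cdot\|_*$ for the trace norm,

$$\min_{O\in O(M-1)}\|Y-OV\|_F^2=\operatorname{tr}K+\operatorname{tr}K'-2\big\|\sqrt K\sqrt{K'}\big\|_*\le\big\|\sqrt K-\sqrt{K'}\big\|_F^2\le\|K-K'\|_*\le2\sqrt{2M}\,\ell\eta'.$$

The second inequality is that of Powers and Størmer (1970), valid for all positive semidefinite $K,K'$. Restoring the estimated components along $\mathbf 1$ adds at most $\ell\eta'^2$. The total squared error is at most $\xi^2$. ∎

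### A.4. Theorems 3.2 and 3.4, and Corollary 3.5

*Proof of Theorem 3.2.* Let $R$ be the permutation matrix with $Re_i=e_{\pi(i)}$. Then

$$\mathbb E\chi(x,\pi(y))=M^{-1/2}\sum_i\big(Rv(\chi(\cdot,i))\big)_i.$$

So $M$ queries to an $\mathcal S$-scrambled oracle of tolerance $\tau/\sqrt M$ give a valid answer to $\chi$. Apply Propositions 4.1 and 4.2 with this tolerance. Here $L=O(M\log(M/\tau))$, and both $1/\xi$ and $L/\delta$ are $\mathrm{poly}(M/(\tau\delta))$, which gives the stated bounds. ∎

*Proof of Theorem 3.4.* Proposition 4.1 uses the law of $p$ only through (2). Combine it with Proposition 4.3. ∎

*Proof of Corollary 3.5.* Suppose each gradient is computed with Euclidean error at most $e$, and that this error is determined before that step's noise is drawn. Condition on $R$ and the oracle's coins. By the chain rule, the Kullback–Leibler divergence from exact noisy training is at most $Te^2/(2\sigma^2)$. By Pinsker's inequality, the total variation distance is at most $e\sqrt T/(2\sigma)$.

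It therefore suffices to achieve $e=\delta\sigma/\sqrt T$ and to simulate the oracle within $\delta/2$.

(a) Each gradient coordinate, divided by $B$, is a statistical query. Apply Theorem 3.2 with $q=Td$ and $\tau=e/(B\sqrt d)$.

(b) For $R\in\mathcal O$, let $\mathcal L_R$ be the loss with targets $Re_y$. Its gradients are

$$\nabla_W\mathcal L_R=W\,\mathbb E[ff^\top]-\mathbb E[Re_yf^\top],$$

$$\partial_{\omega_k}\mathcal L_R=\mathbb E\langle W\partial_kf,Wf\rangle-\sum_j\big\langle W_{\cdot j},\,\mathbb E[\partial_kf_j\,Re_y]\big\rangle.$$

For any feature $\varphi$,
$$\mathbb E[\varphi\,Re_y]=Rv(\varphi)/\sqrt M,\qquad P\varphi=\langle\mathbf 1,Rv(\varphi)\rangle/\sqrt M.$$
So both gradients follow from oracle answers to $f_j$, $\partial_kf_j$, $f_jf_l$ and $f_l\,\partial_kf_j$, each divided by $B^2$. Since $\|W\|_F\le B$, tolerance $e/\mathrm{poly}(B,d)$ gives gradient error at most $e$. By Theorem 3.4, the protocol is within $\delta$ of noisy training on $\mathcal L_R$, for a uniform $R$ independent of the initialization and the noise.

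Finally, $\mathcal L_R(RW,\omega)=\mathcal L_I(W,\omega)$, and the projection commutes with $R$. Multiplying the initial head and all head noise by $R$ thus turns a supervised trajectory $(W_t,\omega_t)$ into the trajectory $(RW_t,\omega_t)$ for $\mathcal L_R$. This multiplication preserves their Gaussian laws. Hence the law of $(\omega_t)_t$ is the supervised one for every $R$. ∎

### A.5. Theorem 3.3

We hide a key in the class means of a single bit. A supervised learner can read the key, but the distribution of a client's bits barely depends on it. The rest of each sample holds its label, encrypted under that key.

**Keys.** Let
$$n_0=\lceil M/4\rceil,\qquad k=M-2n_0,\qquad d=\lfloor k/8\rfloor,\qquad w=\sqrt\tau,\qquad\kappa=7M^3w.$$
Then $M/2-2\le k\le M/2$. Let $\mathsf T_j$ be the Chebyshev polynomials. For $s$ in the box $[0,\frac1{2(d+1)}]^{d+1}$, define

$$Q_s=\mathsf T_k+\sum_{j=0}^ds_j\mathsf T_j.$$

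A *key* is a point of this box whose coordinates are multiples of $\kappa$. Since $2(d+1)\le M$ and $7M^4\le\tau^{-1/4}$, the number of keys satisfies

$$N\ge(M\kappa)^{-(d+1)}\ge\tau^{-k/32}\ge\tau^{-M/70}.$$

On $[-1,1]$ we have $|Q_s-\mathsf T_k|\le1/2$, while $\mathsf T_k(\cos(l\pi/k))=(-1)^l$. So $Q_s$ has exactly one root $t_l$ in each of the $k$ intervals between these consecutive points.

The coefficients of $Q_s$ above degree $d$ do not depend on $s$. Hence every symmetric polynomial of degree at most $k-d-1$ in the roots has the same value for all keys. In particular, $\sum_lt_l=0$.

**Tasks.** Given a key $s$, let $b\in[-1,1]^M$ consist of $n_0$ entries equal to $-1$, the $k$ entries $wt_l$, and $n_0$ entries equal to $+1$. Note that $\sum_ib_i=0$.

Identify the classes with $\mathbb Z_M$. Let $H$ be a uniformly random function from pairs (key, $b_0$-bit string) to $\mathbb Z_M$, where
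$$b_0=\big\lceil2\log_2(m\tau^{-A/100}+4M)\big\rceil+5.$$
A sample of class $i$ is $x=(c,\nu,o)$, where:

- $c\in\{\pm1\}$ has mean $b_i$;
- $\nu$ is an independent uniform $b_0$-bit string;
- $o=i+H(s,\nu)$.

The task is determined by $H$ and a uniform key $s$. The label equals $o-H(s,\nu)$.

**The supervised learner.** The queries $c\cdot\mathbf 1[y=i]$ give each $b_i$ to within $Mw^2$. Sort these estimates, keep the middle $k$, divide by $w$ and clip to $[-1,1]$. This gives the sorted roots to within $e=Mw$, under any renaming of the classes. Call the estimates $\hat t_l$.

By Markov's polynomial inequality, every $Q_{s'}$ with $s'$ in the box is $\frac32k^2$-Lipschitz on $[-1,1]$. Solve the linear program that asks for $s'$ in the box with
$$|Q_{s'}(\hat t_l)|\le\tfrac32k^2e\qquad\text{for all }l.$$
The true key is feasible. For any solution, $D=Q_{s'}-Q_s$ satisfies $|D(t_l)|\le3k^2e$ at all the true roots.

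Now $D(\cos\vartheta)$ is a trigonometric polynomial of degree at most $k/8$. Every angle in $[0,\pi]$ is within $\pi/k$ of the angle of a root. Bernstein's inequality gives
$$\|D\|_\infty\le\frac{3k^2e}{1-\pi/8}\le6k^2e.$$
Each Chebyshev coefficient of $D$ is at most $2\|D\|_\infty\le3M^3w<\kappa/2$ in absolute value. Rounding $s'$ to the grid therefore recovers $s$, and the learner outputs $x\mapsto o-H(s,\nu)$. This proves part 1.

**Lemma A.2.** *For any two keys, the laws of $Z=\sum_ip_ib_i$ are within total variation distance $\tau^{A/64}$.*

*Proof.* Put $a=n_0\alpha$ and $r=\lfloor A/8\rfloor$. Since $A\ge16$ and $\alpha\le1$,
$$r\ge A/16,\qquad r\le a-1,\qquad a\le8r,\qquad k\alpha\le2a.$$

Let $\mu$ be the total proportion of the $k$ middle classes. By the Gamma representation of the Dirichlet law,

$$Z=(1-\mu)Z_0+\mu wZ_1,$$

where $\mu,Z_0,Z_1$ are independent and have the following laws:

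- $\mu\sim\mathrm{Beta}(k\alpha,2a)$;
- $Z_0$ has density $f(t)=C_a(1-t^2)_+^{a-1}$;
- $Z_1\in[-1,1]$ is a symmetric Dirichlet average of the roots $t_l$.

Only $Z_1$ depends on the key. Its $j$-th moment is a symmetric polynomial of degree $j$ in the roots. Since $r\le M/8\le k-d-1$, its moments of order below $r$ are the same for all keys.

Condition on $\mu$ and put $u=\mu w/(1-\mu)$. Then $Z/(1-\mu)$ has density $\mathbb Ef(\cdot-uZ_1)$. Because $r\le a-1$, the derivative $f^{(r-1)}$ is absolutely continuous on $\mathbb R$. Expand the density in $u$ by Taylor's formula in $L^1$. The terms of order below $r$ agree for the two keys, and each remainder has norm at most $u^r\|f^{(r)}\|_1/r!$. The total variation distance is therefore at most

$$\mathbb E[u^r]\,\frac{\|f^{(r)}\|_1}{r!}.$$

Integrating over $[-\frac12,\frac12]$ shows that $C_a\le2^a$. Leibniz's rule applied to $(1-t)^{a-1}(1+t)^{a-1}$ gives $|f^{(r)}|\le2^a\cdot2^ra^r4^a$ on $[-1,1]$. With $a^r/r!\le e^a$, this yields
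$$\|f^{(r)}\|_1/r!\le2\cdot44^a.$$
Also,

$$\mathbb E\Big(\frac\mu{1-\mu}\Big)^r=\prod_{j=0}^{r-1}\frac{k\alpha+j}{2a-1-j}\le3^r.$$

The distance is thus at most $(6\cdot44^8w)^r$. Since $6\cdot44^8<128^7\le\tau^{-1/4}$, this is at most $\tau^{r/4}\le\tau^{A/64}$. ∎

**The label-free algorithm.** Give the algorithm $T$ clients. Then run its classifier on $4M$ fresh test samples from $P$. In total, $H$ is evaluated at most $(4M+1)T$ times.

Define a *null experiment* with two changes. First, the training bits $c$ are generated with one fixed reference key. Second, all the values $o$, in training and test samples, are independent and uniform.

Given $Z$, a client's bits are i.i.d. with mean $Z$. By Lemma A.2, the training bits in the two experiments can be coupled to agree except with probability $T\tau^{A/64}\le1/10$, whatever the value of $m$.

The strings $\nu$ are all distinct except with probability $1/64$. When they are distinct, the pads $H(s,\nu)$ make the real values $o$ independent and uniform. They are then also independent of the key, labels, bits and strings, and of $H(s',\cdot)$ for all $s'\ne s$.

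So, except with probability $1/10+1/64$, we can couple the experiments to have the same inputs, the same test labels, and the same $H$ outside the key $s$. Their runs then agree until the algorithm evaluates $H(s,\cdot)$.

In the null experiment the algorithm's view is independent of $s$. Here we use that the test bits are uniform, because $\sum_ib_i=0$. The algorithm thus evaluates $H(s,\cdot)$ with probability at most

$$\frac{(4M+1)T}{N}\le\frac{(4M+1)\,\tau^{M/70-M/100}}{10}\le\frac1{10}.$$

Given $s$ and the view, the null test labels are independent. Each takes any particular value with probability at most $2/M$, since $\Pr(y=i\mid c)=(1+cb_i)/M$. The probability that some renaming makes at least $2M$ predictions correct is therefore at most

$$M!\binom{4M}{2M}\Big(\frac2M\Big)^{2M}\le\Big(\frac{64}M\Big)^M\le2^{-M}.$$

On the other hand, suppose the real classifier has error at most $1/4$ under some renaming. By Hoeffding's inequality, it then makes at least $2M$ correct predictions under that renaming, except with probability $e^{-M/2}$. The probability that the algorithm outputs such a classifier is thus at most

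$$\frac1{10}+\frac1{64}+\frac1{10}+2^{-M}+e^{-M/2}<\frac14.$$

This proves part 2. ∎
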